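# One Neuron per Layer: The Critical Width Growth for the NTK of Deep MLPs at the EOC

Claude

*Autonomous unpublished manuscript*

## Abstract

Terjék and González-Sánchez proposed Multilayer Perceptrons (MLPs) at the Edge Of Chaos (EOC) whose $k$th hidden layer has width $m_k=k^2m$. This pattern does not refer to the total depth, so it defines one infinitely deep network with finite layers. We ask how slowly such a network may widen if its Neural Tangent Kernel (NTK) is to remain well conditioned at every depth. For activations $\phi(s)=as+b|s|$ with $b\neq0$, the threshold is linear growth $m_k\sim ck$ with critical slope $c_\phi=\frac12+2\Delta_\phi(1-\Delta_\phi)$, where $\Delta_\phi=\frac{b^2}{a^2+b^2}$. This is one neuron per layer for the ReLU and half a neuron per layer for the absolute value. On a fixed dataset, the condition number of the NTK matrix at depth $l$ is bounded in probability if $c>c_\phi$. It is $\exp(\Theta(\sqrt{\log l}))$ if $m_k=c_\phi k+O(1)$, and $l^{\min\{1,c_\phi/c-1\}+o(1)}$ if $c<c_\phi$. Every superlinear pattern recovers the infinitely wide NTK after normalization by the activation norms, and no linear pattern does.

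## 1 Introduction

The NTK matrix of Jacot et al. (2018) is the Gram matrix of the parameter gradients of a network over a dataset. Its condition number governs the speed of gradient descent in the kernel regime. For infinitely wide MLPs with homogeneous activations at the EOC, this condition number stays bounded as the depth $l$ grows. On $n$ unit inputs, the NTK matrix divided by $l$ converges to $\frac14\mathbf 1\mathbf 1^*+\frac34I_n$ (Xiao et al., 2020; Terjék and González-Sánchez, 2025b).

Terjék and González-Sánchez (2025a) proved that the NTK concentrates around its infinitely wide limit when $m_k=k^2m$, and argued that quadratic growth is needed for an accurate approximation. In their architecture the width of a layer depends only on its index. The network can therefore be deepened forever by appending layers, with no existing layer being widened. This suggests a question that does not arise when a common width is chosen after the depth: *how many neurons must be added per layer for the NTK never to degenerate?*

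Two mechanisms pull the activations of different inputs together. The nonlinearity alone makes their angle decay as $k^{-1}$, which is just slow enough to keep the gradients apart. The randomness of finite layers contracts the angle by a factor of about $\exp(-c_\phi\sum_{j<k}m_j^{-1})$, which is roughly $k^{-c_\phi/c}$ when $m_k\sim ck$. We prove that the NTK degenerates when the second mechanism catches up with the first.

The difficulty is that $\sum_km_k^{-1}=\infty$ for linear patterns, so the NTK does not concentrate. We cut the network into blocks of layers, obtain concentration in the positive semidefinite order within short blocks, and join the blocks with an exact supermartingale. A simplified form of the result follows.

**Theorem 1 (Limiting conditioning of the NTK (simplified)).** *Let $m_k/k\to c\in(0,\infty]$, and let $K_l$ be the NTK matrix at depth $l$ over a fixed dataset of size $n\ge2$. Conditionally on the activations of the data being linearly independent in all sufficiently deep layers, the following holds as $l\to\infty$.*

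| Widths | Condition number of $K_l$ |
|---|---|
| $c>c_\phi$ | $O_{\mathbb P}(1)$ |
| $m_k=c_\phi k+O(1)$ | $\exp(\Theta_{\mathbb P}(\sqrt{\log l}))$ |
| $c_\phi/2\le c\le c_\phi$ | $l^{c_\phi/c-1+o_{\mathbb P}(1)}$ |
| $c<c_\phi/2$ | $\Theta_{\mathbb P}(l)$ |

For example, with $m_k=m+k$ the absolute value gives a bounded condition number, while the ReLU gives a divergent one however large $m$ is.

We discuss related work in §1.1, list our contributions in §1.2 and fix notation in §2. We define the network in §3.1, study single layers in §3.2 and blocks of layers in §3.3, and prove the main theorem in §3.4. Limitations are discussed in §4.

### 1.1 Related work

Buchanan et al. (2021) used martingales to prove concentration of the ReLU NTK when all layers have width of order at least $l\log^4l$. The bound of Terjék and González-Sánchez (2025a) covers all $(a,b)$-ReLUs with $m_k=k^2m$ and $m$ large. In both results the widths must grow with the total depth, and $\sum_km_k^{-1}$ is small. Hanin and Nica (2020a) and Seleznova and Kutyniok (2022) estimated moments of NTK entries when this sum is of order one. Such moments do not determine the smallest eigenvalue. Nguyen et al. (2021) bounded that eigenvalue at fixed depth, while Xiao et al. (2020) and St-Arnaud et al. (2025) studied large depth for the deterministic limiting kernel.

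For the forward pass, the closest work is that of Jakub and Nica (2024). They computed the one-layer mean and variance of the logarithm of the angle for the ReLU, and predicted the contraction factor $\exp(-\sum_km_k^{-1})$. Proposition 4 is a version of their computation for all $(a,b)$-ReLUs. Li and Nica (2024) derived a diffusion for the angle at constant width, and Kogler et al. (2026) proved limit theorems for activation norms at fixed width. These results concern activations rather than the NTK. We are not aware of an earlier sharp growth threshold for the conditioning of the NTK.

We borrow several tools. The use of the law of cosines and the idea of quantifying gradient dependence come from Terjék and González-Sánchez (2025a). The sign symmetrization in Proposition 6 is that of Hanin and Nica (2020b). Eigenvalue bounds through Hadamard products appear in Oymak and Soltanolkotabi (2020) and Nguyen et al. (2021).

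### 1.2 Contributions

We obtain

- the exact critical slope at which the NTK of a widening MLP loses its conditioning,
- the growth rate of the condition number at and below this slope, including a second transition at half of it, and
- convergence of the normalized NTK to its infinitely wide limit for all superlinear patterns, and its failure for linear ones.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $A^*$ for the transpose and $\odot$ for the entrywise product. The positive semidefinite order is $\preceq$, the all-ones vector is $\mathbf 1$, and $\operatorname{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$.

The notation $X_l=O_{\mathbb P}(Y_l)$ means that $X_l/Y_l$ is tight. We write $\Omega_{\mathbb P}$ for the reverse relation and $\Theta_{\mathbb P}$ for both, and $o_{\mathbb P}(1)$ tends to zero in probability. Constants $C$ and $C_p$ may change between lines. They may depend on $\phi$, $n$ and the width sequence, but not on $l$.

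We use Bernstein's inequality (Vershynin, 2018), as well as the inequalities of Doob and Burkholder and the martingale invariance principle (Hall and Heyde, 1980). If $Z$ is the average of $m$ i.i.d. nonnegative variables with mean at most $1$ and $p$th moment at most $C_p$, then expanding the power gives
$$\mathbb EZ^p\le1+C_p/m\qquad(p=1,2,\dots).\tag{1}$$

Absorbing the EOC variance into $\phi$, we assume $a^2+b^2=1$ and $b\ne0$. With $g,g'$ independent standard normals, set
$$\Delta=b^2,\qquad\nu=\frac{4\Delta}{3\pi},\qquad c_\phi=\tfrac12\mathbb E\phi'(g)^4=\tfrac12+2\Delta(1-\Delta).$$
For $z\in(0,1)$, let $g_\pm=\sqrt{1-z}\,g\pm\sqrt z\,g'$, and define
$$\zeta(z)=\tfrac14\mathbb E(\phi(g_+)-\phi(g_-))^2,\qquad\omega(w)=\zeta(w^{-2})^{-1/2}.$$
Since $\mathbb E\phi(g_+)\phi(g_-)\ge-a^2$, we have $\zeta\le1-\Delta/2$. Call $w>0$ *admissible* if $0<w^{-2}\le1-\Delta/4$. By Terjék and González-Sánchez (2025b, Proposition 12), every admissible $w$ satisfies
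$$\nu\le\omega(w)-w\le\nu+C/w.\tag{2}$$

## 3 NTK at Infinite Depth

### 3.1 Multilayer Perceptron

Fix nonzero inputs $x_1,\dots,x_n\in\mathbb R^{m_0}$ with $n\ge2$, and widths satisfying
$$m_k/k\to c\in(0,\infty].$$
Put $\beta=c_\phi/c\in[0,\infty)$. Let $W_k\in\mathbb R^{m_k\times m_{k-1}}$ and $g_l\in\mathbb R^{m_{l-1}}$ have independent standard normal entries, and let $\mathcal F_k=\sigma(W_1,\dots,W_{k-1})$. The activations and the output at depth $l$ are
$$x_{1,i}=x_i,\qquad x_{k+1,i}=m_k^{-1/2}\phi(W_kx_{k,i}),\qquad f_{l,i}=\langle g_l,x_{l,i}\rangle.$$

Let $X_k$ be the Gram matrix of $x_{k,1},\dots,x_{k,n}$, and let $\tau_{k,i}=|x_{k,i}|$. Let $\vartheta_{k,ij}$ be the angle between $x_{k,i}$ and $x_{k,j}$. The inverse cosine distance $w_{k,ij}=1/\sin(\vartheta_{k,ij}/2)$ satisfies $2\le w_{k,ij}\vartheta_{k,ij}\le\pi$. We omit the pair $i\ne j$ when it is fixed.

We write $U_{k,i}$ for the Jacobian of $x_{k,i}$ with respect to $(W_1,\dots,W_{k-1})$, and $J_{s,k,i}$ for its Jacobian with respect to $x_{s,i}$. Homogeneity gives $J_{s,k,i}x_{s,i}=x_{k,i}$.

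**Definition 2 (NTK matrices).** Let $K_{s,l}$ be the Gram matrix of the gradients of $f_{l,1},\dots,f_{l,n}$ with respect to $(W_s,\dots,W_{l-1},g_l)$. The NTK matrix is $K_l=K_{1,l}\succeq K_{s,l}$. Its normalization is $\bar K_l=[K_{l,ij}/(\tau_{l,i}\tau_{l,j})]$.

Up to the factor $1/n$, $K_l$ is the scalar-output NTK matrix of Terjék and González-Sánchez (2025a), for every value of their scaling parameter $q$.

**Remark 3 (Nondegeneracy).** A narrow early layer can merge inputs forever, so we condition on
$$E=\{X_k\text{ is invertible for all large }k\}.$$
Suppose that $X_k$ is invertible and $m_k\ge n$. If $|a|\ne|b|$, the values of each neuron on the dataset have a joint density, so $X_{k+1}$ is almost surely invertible. If $|a|=|b|$ and $k\ge2$, then $X_k$ has nonnegative entries. By Slepian's inequality, each neuron is then active on all inputs with probability at least $2^{-n}$, and $n$ such neurons almost surely make $X_{k+1}$ invertible.

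Thus invertibility is lost with probability at most $Ce^{-m_k/C}$. By Borel–Cantelli, the indicator that $X_k$ is invertible converges almost surely to $1_E$.

If no two inputs are parallel, the functions $g\mapsto\phi(\langle g,x_i\rangle)$ have distinct kink hyperplanes and are linearly independent. Hence $\mathbb P(E)>0$ when all $m_k\ge n$, and $\mathbb P(E)\to1$ when a growing constant is added to all hidden widths.

### 3.2 Layerwise Propagation

Condition on $\mathcal F_k$ and fix a pair, with $z=w_k^{-2}$. Its normalized preactivations at the $m_k$ neurons are independent copies of $(g_+,g_-)$. Let $P_\pm,Q,T$ be the averages over the neurons of the centered variables
$$\phi(g_\pm)^2-1,\qquad\frac{(\phi(g_+)-\phi(g_-))^2}{4\zeta(z)}-1,\qquad\frac{\phi(g_+)^2-\phi(g_-)^2}{4\sqrt{\zeta(z)}}.\tag{3}$$
Call layer $k$ *good* if $|P_\pm|,|Q|,|T|\le\epsilon_0$ for every pair, where $\epsilon_0>0$ is a small constant depending on $\phi$.

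**Proposition 4 (Increments of inverse cosine distances).** *Condition on $\mathcal F_k$ and suppose that all $w_{k,ij}$ are admissible. Layer $k$ is good with probability at least $1-Ce^{-m_k/C}$, and in that case all $w_{k+1,ij}$ are admissible. The variable $\xi_k=1_{\rm good}\log(w_{k+1}/\omega(w_k))$ satisfies $|\xi_k|\le1$, $\mathbb E|\xi_k|^p\le C_pm_k^{-p/2}$ and*
$$\Big|\mathbb E\xi_k-\frac{c_\phi}{m_k}\Big|+\Big|\operatorname{Var}\xi_k-\frac{2c_\phi}{m_k}\Big|\le\frac C{m_kw_k}+\frac C{m_k^{3/2}}.$$

*Proof.* By (2), $\zeta(z)\ge z/C$. The variables (3) are therefore bounded by $C(1+g^2+g'^2)$, and Bernstein's inequality gives the probability bound.

The vectors $y_+=x_{k+1,i}/\tau_{k,i}$ and $y_-=x_{k+1,j}/\tau_{k,j}$ satisfy
$$|y_\pm|^2=1+P_\pm,\qquad|y_+-y_-|^2=4\zeta(z)(1+Q),\qquad P_+-P_-=4\sqrt{\zeta(z)}\,T.$$
The law of cosines reads $|y_+-y_-|^2=(|y_+|-|y_-|)^2+4|y_+||y_-|w_{k+1}^{-2}$. Hence
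$$\frac{\omega(w_k)^2}{w_{k+1}^2}=\frac{1+Q-4T^2(\sqrt{1+P_+}+\sqrt{1+P_-})^{-2}}{\sqrt{(1+P_+)(1+P_-)}}.\tag{4}$$
As $\zeta\le1-\Delta/2$, a small $\epsilon_0$ ensures admissibility and $|\xi_k|\le1$. On a good layer, Taylor expansion gives
$$\xi_k=\frac{P_++P_-}4-\frac Q2-\frac{P_+^2+P_-^2}8+\frac{Q^2}4+\frac{T^2}2+O\big(|(P_+,P_-,Q,T)|^3\big).$$
Each average has $p$th absolute moment $O(m_k^{-p/2})$, and bad layers contribute exponentially little to the moments. It remains to find the covariances of (3).

When $g_+$ and $g_-$ have the same sign, the variables (3) are within $C\sqrt z(g^2+g'^2)$ of
$$\phi'(g)^2g^2-1,\qquad\phi'(g)^2g'^2-1,\qquad\phi'(g)^2gg'.\tag{5}$$
The signs differ with probability $\vartheta_k/\pi\le\sqrt z$, independently of $g^2+g'^2$. So the covariances of (3) and (5) differ by $O(\sqrt z)$.

Since $\phi'(g)$ is independent of $|g|$, the variables (5) have variances $6c_\phi-1$, $6c_\phi-1$ and $2c_\phi$. The difference of the first two has variance $8c_\phi$. Substitution gives the claim. ∎

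We now localize. Fix a large $k_0$ and condition on a realization of $\mathcal F_{k_0}$ for which $X_{k_0}$ is invertible and all $w_{k_0,ij}$ are admissible. By Remark 3, the bound $\zeta\le1-\Delta/2$ and Chebyshev's inequality, the set of such realizations differs from $E$ by a probability tending to $0$ as $k_0\to\infty$.

Let $G_k\in\mathcal F_k$ be the event that layers $k_0,\dots,k-1$ are good, and let $G=\bigcap_kG_k$. Proposition 4 gives $\mathbb P(G^c)\to0$ as $k_0\to\infty$, uniformly in the realization. It therefore suffices to prove all asymptotic estimates on $G$, which we do from now on. Constants may depend on $k_0$ and on the realization.

For a fixed pair, write on $G_k$
$$\mathbb E[\xi_k\mid\mathcal F_k]=d_k+e_k,\qquad d_k=c_\phi/m_k+O(m_k^{-3/2}),\qquad e_k=O\big((m_kw_k)^{-1}\big).$$
Let $M$ be the martingale with $M_{k_0}=0$ and increments $\xi_k-d_k-e_k$. Off $G_k$, take $d_k=c_\phi/m_k$ and independent symmetric increments $\pm\sqrt{2c_\phi/m_k}$. Put $S_k=M_k+\sum_{j=k_0}^{k-1}d_j$.

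On $G_{k+1}$ we have $w_{k+1}=e^{S_{k+1}-S_k}(w_k+\nu_k)$, where
$$\nu_k=e^{e_k}\omega(w_k)-w_k=\nu+O(w_k^{-1}+m_k^{-1}).$$
By (2), $\nu/2\le\nu_k\le C$ if $k_0$ is large. Iterating gives, on $G_l$,
$$w_l=e^{S_l-S_s}w_s+\sum_{k=s}^{l-1}\nu_ke^{S_l-S_k}\qquad(k_0\le s\le l).\tag{6}$$
In particular, $w_l$ is within constant factors of $\sum_{k=k_0}^le^{S_l-S_k}$.

**Proposition 5 (Growth of inverse cosine distances).**

*(a) Almost surely, $w_l=l^{\max\{1,\beta\}+o(1)}$, and $\tau_{l,i}/\tau_{l,j}$ converges to a limit in $(0,\infty)$.*

*(b) If $\beta<1$, then $w_l=\Theta_{\mathbb P}(l)$. If $\beta=0$, then $\max_{\eta l\le k\le l}|w_k/k-\nu|=o_{\mathbb P}(1)$ for every $\eta\in(0,1)$.*

*(c) If $m_k=c_\phi k+O(1)$, let $Y_l=M_l-\min_{k\le l}M_k$. Then $Y_l/\sqrt{2\log l}$ converges in law to $|\mathcal N(0,1)|$, and*
$$\log(w_l/l)=Y_l+O_{\mathbb P}(\log^{1/4}l),\qquad\log\max_{k_0\le k\le l}(k^2/w_k)\le\log l-Y_l+O_{\mathbb P}(\log^{1/4}l).$$

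*Proof.* (a) The increments of $M$ have variance at most $C/k$. Martingale convergence and Kronecker's lemma give $M_k=o(\log k)$. Thus $S_k=(\beta+o(1))\log k$, and (6) gives the first claim.

In a good layer, $\log(\tau_{k,i}/\tau_{k,j})$ changes by at most $C|P_+-P_-|\le C|T|/w_k$. These changes are summable, because $\mathbb E1_{G_k}|T|\le Ck^{-1/2}$ and eventually $w_k\ge k^{3/4}$.

(b) For every $\epsilon>0$,
$$\max_{k_0\le k\le l}\big(|M_l-M_k|-\epsilon\log(l/k)\big)=O_{\mathbb P}(1).\tag{7}$$
Indeed, by Doob's inequality, the maximum over $2^{r-1}\le\log(l/k)\le2^r$ exceeds $u$ with probability at most $C2^r/(u+\epsilon2^{r-1})^2$. The sum over $r\ge1$ tends to zero as $u\to\infty$, and the range $\log(l/k)\le1$ contributes at most $C/u^2$.

It follows that, uniformly in $k\le l$,
$$|S_l-S_k-\beta\log(l/k)|\le2\epsilon\log(l/k)+O_{\mathbb P}(1).$$
Choosing $\beta+2\epsilon<1$ in (6) gives $w_l=\Theta_{\mathbb P}(l)$.

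Suppose $\beta=0$. The terms with $k\le\eta l$ contribute $O_{\mathbb P}(\sqrt\eta\,l)$, uniformly in $\eta$. On $[\eta l,l]$ we have $\nu_k\to\nu$, and the oscillation of $S$ is $o_{\mathbb P}(1)$. Letting $\eta\to0$ shows that $w_l/l\to\nu$ in probability. The uniform statement follows from (6) with $s=\lceil\eta l\rceil$.

(c) By Proposition 4 and (a), the conditional variances of the increments of $M$ are $(2+o(1))/k$. The invariance principle gives the limit law of $Y_l$, since $B_1-\min_{[0,1]}B$ has the law of $|B_1|$ for Brownian motion $B$.

Now $S_k=M_k+\log k+O(1)$, so $w_k/k$ is comparable to
$$\sum_{j=k_0}^kj^{-1}e^{M_k-M_j}\le Ce^{Y_k}\log k.$$
The oscillation of $M$ on a dyadic interval has bounded fourth moment, so the largest such oscillation up to $l$ is $O_{\mathbb P}(\log^{1/4}l)$. For a lower bound on the sum, keep the indices $j$ within a factor $2$ of a minimizer of $M$ on $[k_0,k]$. Their weights $j^{-1}$ add up to at least $1/C$. We obtain $\log(w_k/k)=Y_k+O_{\mathbb P}(\log^{1/4}l)$, uniformly in $k\le l$.

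Finally, (7) gives
$$Y_l-Y_k\le\max_{k\le j\le l}(M_l-M_j)\le\log(l/k)+O_{\mathbb P}(1),$$
which implies the last claim. ∎

The next estimate passes through any number of layers at the cost of one absolute constant.

**Proposition 6 (Transport of Jacobians).** *For $s\le l$ and any $\mathcal F_s$-measurable matrix $U$ with $m_{s-1}$ rows, we have on $\{x_{s,i}\ne0\}$ that*
$$\mathbb E\Big[1_{\{x_{l,i}\ne0\}}\big(\|J_{s,l,i}U\|_F/\tau_{l,i}\big)^{1/2}\,\Big|\,\mathcal F_s\Big]\le C\big(\|U\|_F/\tau_{s,i}\big)^{1/2}.$$

*Proof.* For a standard Gaussian vector $g$ and nonzero $U,x$, put
$$\Psi_\pm(U,x)=\mathbb E\big(|U^*g|/|\langle x,g\rangle|\big)^{\pm1/2}.$$
The variable $|U^*g|^2/\|U\|_F^2$ is a convex combination of squared standard normals. Jensen's inequality therefore gives $\mathbb E|U^*g|^r\le C\|U\|_F^r$ for $r=3/2$ and $r=-3/4$. By Hölder's inequality, $\Psi_\pm\le C(\|U\|_F/|x|)^{\pm1/2}$. As $\Psi_+\Psi_-\ge1$, the function $\Psi_+$ is comparable to $(\|U\|_F/|x|)^{1/2}$. This also holds for $U=0$.

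Let $J=m^{-1/2}\operatorname{diag}(\phi'(Wx))W$ be the Jacobian of one layer at $x$, so that the next activation is $Jx$. If $W$ has rows $W^{(r)}$, then
$$J^*g=m^{-1/2}\sum_r|g_r|\,\phi'(\langle W^{(r)},x\rangle)\operatorname{sgn}(g_r)W^{(r)}.$$
Condition on all $|g_r|$ and on the signs of all $\langle W^{(r)},x\rangle$. This determines whether $Jx=0$, and the vectors $\operatorname{sgn}(g_r)W^{(r)}$ remain independent standard Gaussians. So on $\{Jx\ne0\}$, the vector $J^*g$ is a positive multiple of a standard Gaussian vector.

The multiple cancels in $|U^*J^*g|/|\langle x,J^*g\rangle|$. Hence
$$\mathbb E\,1_{\{Jx\ne0\}}\Psi_+(JU,Jx)\le\Psi_+(U,x).$$
Iterating over the layers proves the claim. ∎

### 3.3 Blockwise Concentration of the NTK

Fix a block $k_0\le s\le l$ and write
$$h_k=k-s+1,\qquad h=h_l,\qquad t=\sum_{k=s}^{l-1}m_k^{-1}.$$
We assume that $t\le\sup_{r\ge1}\sum_{k=r}^{2r}m_k^{-1}$, which is finite. Condition on $\mathcal F_s$, on the event $G_s$. Divide each input $x_i$ by $\tau_{s,i}$, so that $\tau_{s,i}=1$. By homogeneity, this changes neither the angles nor $\bar K_l$.

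Let $\Theta=[\vartheta_{s,ij}]$, and let $\underline\vartheta$ and $\bar\vartheta$ be its smallest and largest off-diagonal entries. For a quantity at layer $k$, we denote by $\|\cdot\|_p$ its conditional $L^p$ norm after multiplication by $1_{G_k}$.

**Definition 7 (Tangent process).** Let $\dot W_k$ be independent copies of $W_k$. Given $u\in\mathbb R^{m_{s-1}}$, set $u_{s,i}=u$ and
$$u_{k+1,i}=m_k^{-1/2}\phi'(W_kx_{k,i})\odot(W_ku_{k,i}+\dot W_kx_{k,i}),\qquad\Gamma_k=[\langle u_{k,i},u_{k,j}\rangle]+X_k.$$
Let $\mathcal G_k$ be generated by all $W_j$ and $\dot W_j$ with $j<k$.

If $u=0$, then $u_{k,i}=V_{k,i}\dot W$, where $V_{k,i}$ is the Jacobian of $x_{k,i}$ with respect to $(W_s,\dots,W_{k-1})$. For $v\in\mathbb R^n$ and $V=\sum_iv_iV_{l,i}$, we then have
$$v^*K_{s,l}v=|V^*g_l|^2+v^*X_lv,\qquad v^*\Gamma_lv=|V\dot W|^2+v^*X_lv.$$
The matrices $V$ and $V^*$ have the same nonzero singular values. Consequently,
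$$v^*K_{s,l}v\text{ and }v^*\Gamma_lv\text{ have the same law given }\mathcal F_l.\tag{8}$$
This replaces backpropagation by a forward recursion.

**Proposition 8 (Recursion for $\Gamma_k$).** *On $G_k$ we have*
$$\Gamma_{k+1,ij}=\Gamma_{k,ij}+X_{k+1,ij}+\vartheta_{k,ij}\Big(r_{k,ij}-\frac{2\Delta}\pi\Gamma_{k,ij}\Big)+\Xi_{k,ij}.\tag{9}$$
*Here $|r_{k,ij}|\le2|\Pi u_{k,i}||\Pi u_{k,j}|$, where $\Pi$ projects onto the span of $x_{k,i}$ and $x_{k,j}$. Moreover, $\mathbb E[\Xi_k\mid\mathcal G_k]=0$, $\mathbb E[\Xi_{k,ij}^2\mid\mathcal G_k]\le C\Gamma_{k,ii}\Gamma_{k,jj}/m_k$, and*
$$\mathbb E[(v^*\Xi_kv)^2\mid\mathcal G_k]\le\frac C{m_k}\Big((v^*\Gamma_kv)^2+|v|^4\max_{i,j}\vartheta_{k,ij}\max_i\Gamma_{k,ii}^2\Big).\tag{10}$$

*Proof.* Condition on $\mathcal G_k$ and omit $k$. For independent standard Gaussian vectors $g,g'$, put
$$\psi_i=\phi'(\langle g,x_i\rangle),\qquad Z_i=\langle g,u_i\rangle+\langle g',x_i\rangle.$$
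Then $Z\sim\mathcal N(0,\Gamma_k)$, and $\Gamma_{k+1}-X_{k+1}$ is the average of $m_k$ independent copies of $[\psi_i\psi_jZ_iZ_j]$. Let $\Xi_k$ be its centered part.

Let $F$ be the event that $\langle g,x_i\rangle$ and $\langle g,x_j\rangle$ have different signs. The even part of $\psi_i\psi_j$ is $1-2\Delta1_F$, so
$$\mathbb E\psi_i\psi_jZ_iZ_j=\Gamma_{ij}-2\Delta\,\mathbb E1_FZ_iZ_j.$$
The event $F$ has probability $\vartheta_{ij}/\pi$. It is independent of $|\Pi g|$, $g-\Pi g$ and $g'$. Therefore
$$\mathbb E1_FZ_iZ_j=\frac{\vartheta_{ij}}\pi\big(\Gamma_{ij}-\langle\Pi u_i,\Pi u_j\rangle\big)+\mathbb E1_F\langle g,\Pi u_i\rangle\langle g,\Pi u_j\rangle.$$
The last term has absolute value at most $\frac2\pi\vartheta_{ij}|\Pi u_i||\Pi u_j|$. This proves (9).

The entrywise variance bound holds because $\psi_i$ is bounded. The same independence gives $\mathbb E1_FZ_i^4\le C\vartheta_{ij}\Gamma_{ii}^2$. Thus (10) follows by taking fourth moments in
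$$\sum_iv_i\psi_iZ_i=\psi_1\langle v,Z\rangle+\sum_iv_i(\psi_i-\psi_1)Z_i.\qquad∎$$

We set $\Xi_k=0$ off $G_k$, which preserves the martingale difference property.

**Proposition 9 (Moments within a block).** *For $s\le k\le l$, $i\ne j$ and $p\ge1$,*
$$\|\tau_{k,i}^{\pm1}\|_p\le C_p,\quad\|\vartheta_{k,ij}\|_p+\big\||x_{k,i}-x_{k,j}|\big\|_p\le C_p\vartheta_{s,ij},\quad\|\Gamma_{k,ii}\|_p\le C_p(|u|^2+h),\tag{11}$$
$$\big\||u_{l,i}-u_{l,j}|\big\|_2^2\le Ch\vartheta_{s,ij}(|u|^2+h).\tag{12}$$
*If $u=0$, then also*
$$\|\tau_{k,i}^2-1\|_2\le C\sqrt t,\qquad\|\Gamma_{k,ii}-h_k\|_2+\|r_{k,ij}\|_2\le Ch\sqrt t,\tag{13}$$
$$\|\vartheta_{k,ij}/\vartheta_{s,ij}-1\|_2+h^{-1}\|\Gamma_{k,ij}-h_k\|_2\le C(\sqrt t+h\bar\vartheta).\tag{14}$$

*Proof.* Taylor expansion gives $\mathbb E1_{\rm good}(1+P_+)^p\le1+C_p/m_k$ for every real $p$. Multiplying over the layers bounds the moments of $\tau_{k,i}^{\pm1}$. In the same way, $\|e^{\pm(S_k-S_{k'})}\|_p\le C_p$ within the block. As $w_k\ge e^{S_k-S_s}w_s$ by (6), the bound on the angles follows.

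By (2) we have $\zeta(z)\le z$, so the conditional mean of $|x_{k+1,i}-x_{k+1,j}|^2$ is at most $|x_{k,i}-x_{k,j}|^2$. The conditional mean of $|u_{k+1,i}|^2$ is $\Gamma_{k,ii}$. Applying (1) to these two averages and iterating gives the rest of (11).

By (9) and (11), the mean of $1_{G_k}(\Gamma_{k,ii}+\Gamma_{k,jj}-2\Gamma_{k,ij})$ grows by at most $C\vartheta_{s,ij}(|u|^2+h)$ per layer. Its initial value is at most $\vartheta_{s,ij}^2$. This proves (12).

Now let $u=0$. Orthogonality of martingale differences gives the bound on $\tau_{k,i}^2$ in (13). The diagonal of (9) then gives the bound on $\Gamma_{k,ii}$.

Given $\mathcal F_k$, the vector $u_{k,i}=V_{k,i}\dot W$ is Gaussian and $\Pi$ is a fixed projection of rank $2$. Hence
$$\mathbb E[|\Pi u_{k,i}|^4\mid\mathcal F_k]\le8\|V_{k,i}\|^4\le4\operatorname{Var}(|u_{k,i}|^2\mid\mathcal F_k)\le4\,\mathbb E[(\Gamma_{k,ii}-h_k)^2\mid\mathcal F_k].$$
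This bounds $r_{k,ij}$ and completes (13).

Burkholder's inequality gives $\|S_k-S_s\|_8\le C\sqrt t$. So (6) yields $\|w_k-w_s\|_4\le C(w_s\sqrt t+h)$. For admissible values, $|\vartheta_k-\vartheta_s|\le C|w_k-w_s|/(w_kw_s)$, and the first bound in (14) follows from (11).

For the second bound, sum (9). We have $\|X_{k,ij}-1\|_2\le C(\sqrt t+\bar\vartheta)$. Each term containing $\vartheta_{k,ij}$ has $L^2$ norm at most $Ch\bar\vartheta$, and the martingale has $L^2$ norm at most $Ch\sqrt t$. ∎

The entries of $K_{s,l}$ fluctuate on the scale $h\sqrt t$, which can be much larger than its smallest eigenvalue. We therefore need a relative bound in every direction.

**Proposition 10 (Smallest eigenvalue produced by a block).** *If $h\ge2$ and $h^2\bar\vartheta\ge1$, then*
$$\mathbb P\big(G_l,\ \lambda_{\min}(\bar K_l)<h^2\underline\vartheta/C\ \big|\ \mathcal F_s\big)\le C\,\frac{\bar\vartheta}{\underline\vartheta}\Big(\sqrt t+\sqrt{h\bar\vartheta}\Big).$$

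*Proof.* Put $L=\bar\vartheta/\underline\vartheta$ and $\epsilon=\sqrt t+\sqrt{h\bar\vartheta}$. We may assume that $L\epsilon$ is below a small constant. Take $u=0$, fix $v\in\mathbb R^n$, and set
$$q_k=v^*\Gamma_kv,\qquad A=h\langle v,\mathbf 1\rangle^2+h^2\bar\vartheta|v|^2,\qquad\Sigma=h\mathbf 1\mathbf 1^*-\frac\Delta\pi h(h-1)\Theta.$$
By (9),
$$q_l=\sum_{k=s}^lv^*X_kv+\sum_{k=s}^{l-1}\sum_{i\ne j}v_iv_j\vartheta_{k,ij}\Big(r_{k,ij}-\frac{2\Delta}\pi\Gamma_{k,ij}\Big)+\sum_{k=s}^{l-1}v^*\Xi_kv.$$

By (11), the vector $\sum_iv_ix_{k,i}$ is within $C|v|\bar\vartheta$ of $\langle v,\mathbf 1\rangle x_{k,1}$ in $L^4$. Together with (13), this shows that the first sum differs from $h\langle v,\mathbf 1\rangle^2$ in $L^2$ by at most
$$Ch\big(\langle v,\mathbf 1\rangle^2\sqrt t+|\langle v,\mathbf 1\rangle||v|\bar\vartheta+|v|^2\bar\vartheta^2\big)\le C\epsilon A.$$
By (11), (13) and (14), the second sum is within $C\epsilon h^2\bar\vartheta|v|^2$ of $-\frac\Delta\pi h(h-1)v^*\Theta v$ in $L^1$.

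All partial sums of these two sums have $L^2$ norm at most $CA$. The hypothesis $h^2\bar\vartheta\ge1$ gives $|v|^4h^2\bar\vartheta\le A^2$. Hence (10) implies
$$\|q_k\|_2^2\le CA^2+C\sum_{j=s}^{k-1}m_j^{-1}\big(\|q_j\|_2^2+A^2\big).$$
Grönwall's inequality yields $\|q_k\|_2\le CA$. By (10) again, the third sum has $L^2$ norm at most $C\sqrt tA$. Using (8), we conclude that
$$\|v^*K_{s,l}v-v^*\Sigma v\|_1\le C\epsilon A.\tag{15}$$

Next we bound $\Sigma$ from below. The Taylor series of the arcsine gives
$$\tfrac\pi2\mathbf 1\mathbf 1^*-\Theta=\sum_{r\text{ odd}}\alpha_rX_s^{\odot r},\qquad\alpha_r\ge r^{-3/2}/C.$$
Every Hadamard power is positive semidefinite. As $\bar\vartheta\le1$, for $r\ge2\log(2n)/\underline\vartheta^2$ its off-diagonal entries lie in $[0,\frac1{2n}]$, so that $X_s^{\odot r}\succeq\frac12I_n$. Summing over these $r$ gives
$$-v_0^*\Theta v_0\ge\underline\vartheta|v_0|^2/C\qquad\text{for all }v_0\perp\mathbf 1.$$
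Split $v$ along $\mathbf 1$ and its orthogonal complement, and apply Young's inequality to the cross term. This gives
$$-v^*\Theta v\ge\underline\vartheta|v|^2/C-CL\bar\vartheta\langle v,\mathbf 1\rangle^2.$$
Since $Lh\bar\vartheta\le(L\epsilon)^2$ is small,
$$v^*\Sigma v\ge\big(h\langle v,\mathbf 1\rangle^2+h^2\underline\vartheta|v|^2\big)/C\ge A/(CL).$$

Apply (15) to $v=\Sigma^{-1/2}(e_i\pm e_j)$, where $e_i$ are the coordinate vectors. By polarization, every entry of $\Sigma^{-1/2}K_{s,l}\Sigma^{-1/2}-I_n$ has $L^1$ norm at most $CL\epsilon$. So $K_{s,l}\succeq\Sigma/2$ outside an event of probability $CL\epsilon$. By (13), all $\tau_{l,i}\le2$ outside an event of probability $Ct$. The claim follows from $K_l\succeq K_{s,l}$. ∎

### 3.4 Limiting Conditioning of the NTK

We join the dyadic blocks $[s_j,s_{j+1}]$, where $s_j=\min\{2^jk_0,l\}$ and $j\ge0$ ranges over the indices with $s_j<l$. Write $\hat U_{k,i}=U_{k,i}/\tau_{k,i}$ and $\hat J_{s,k,i}=J_{s,k,i}\tau_{s,i}/\tau_{k,i}$.

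**Proposition 11 (Largest eigenvalue).** *We have $\mathbb E1_{G_l}\|\hat U_{l,i}\|_F^{1/2}\le Cl^{1/4}$ and $\lambda_{\max}(\bar K_l)=\Theta_{\mathbb P}(l)$.*

*Proof.* Let $\hat V_{j,i}$ be the Jacobian of $x_{s_{j+1},i}$ with respect to the weights of block $j$, divided by $\tau_{s_{j+1},i}$. By (11) with $u=0$ and Hölder's inequality,
$$\mathbb E1_{G_{s_{j+1}}}\|\hat V_{j,i}\|_F^{1/2}\le Cs_j^{1/4}.$$
The column blocks of $\hat U_{l,i}$ are $\hat J_{k_0,l,i}\hat U_{k_0,i}$ and the matrices $\hat J_{s_{j+1},l,i}\hat V_{j,i}$. Subadditivity of $\|\cdot\|_F^{1/2}$ and Proposition 6 bound the required moment by $C+C\sum_js_j^{1/4}\le Cl^{1/4}$.

Since $\mathbb E[\bar K_{l,ii}\mid\mathcal F_l]=1+\|\hat U_{l,i}\|_F^2$, we get $\lambda_{\max}(\bar K_l)=O_{\mathbb P}(l)$.

For the lower bound, take the last $h=\lceil\eta l\rceil$ layers as a block, with $\eta$ small. By (8) and (13), $\bar K_{l,11}\ge h/4$ outside an event of probability $Ct\le C\eta$. ∎

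**Proposition 12 (Smallest eigenvalue).** *We have $\lambda_{\min}(\bar K_l)=\Omega_{\mathbb P}(1)$ and*
$$\lambda_{\min}(\bar K_l)=O_{\mathbb P}\Big(1+\max_{k_0\le k\le l}k^2\vartheta_{k,12}\log^{12}k\Big).$$

*Proof.* Let $\delta_i$ be the gradient of $f_{l,i}$ with respect to the preactivation $W_{k_0}x_{k_0,i}$. The Schur product theorem gives
$$K_l\succeq X_{k_0}\odot[\langle\delta_i,\delta_j\rangle]\succeq\lambda_{\min}(X_{k_0})\operatorname{diag}(|\delta_i|^2).$$
By homogeneity, $|f_{l,i}|\le|\delta_i||W_{k_0}x_{k_0,i}|$. Since $f_{l,i}/\tau_{l,i}$ is standard normal given $\mathcal F_l$, the lower bound follows.

For the upper bound, put $D_k=\hat U_{k,1}-\hat U_{k,2}$. For the block $[s,s']=[s_j,s_{j+1}]$, the chain rule gives
$$D_{s'}=[\hat J_{s,s',1}D_s,\ 0]+R_j,\qquad R_j=\big[(\hat J_{s,s',1}-\hat J_{s,s',2})\hat U_{s,2},\ \hat V_{j,1}-\hat V_{j,2}\big].$$
Run the tangent process of this block from $u=\hat U_{s,2}(\dot W_1,\dots,\dot W_{s-1})$. Then $R_j\dot W=u_{s',1}/\tau_{s',1}-u_{s',2}/\tau_{s',2}$, so
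$$|R_j\dot W|\le\frac{|u_{s',1}-u_{s',2}|}{\tau_{s',1}}+\frac{|u_{s',2}||x_{s',1}-x_{s',2}|}{\tau_{s',1}\tau_{s',2}}.$$
Apply (11) and (12) conditionally on $u$, and then average over $u$. Gaussian moment comparison gives $\|R_j\|_F\le C\,\mathbb E[|R_j\dot W|\mid\mathcal F_{s'}]$, so that
$$\mathbb E[1_{G_{s'}}\|R_j\|_F\mid\mathcal F_s]\le C\sqrt{s\vartheta_{s,12}(\|\hat U_{s,2}\|_F^2+s)}.$$

Let $Z_j=\|\hat J_{s_{j+1},l,1}R_j\|_F/(s_j\sqrt{\vartheta_{s_j,12}})$. Propositions 6 and 11 now give $\mathbb E1_GZ_j^{1/2}\le C$. Hence $\sum_j(j+1)^{-2}Z_j^{1/2}=O_{\mathbb P}(1)$, and so $Z_j\le(j+1)^4O_{\mathbb P}(1)$ simultaneously for all $j$.

Unrolling the recursion, with Proposition 6 applied to its initial term, gives
$$\|D_l\|_F=O_{\mathbb P}\Big(1+\sum_j(j+1)^4s_j\sqrt{\vartheta_{s_j,12}}\Big)=O_{\mathbb P}\Big(1+\max_j(j+1)^6s_j\sqrt{\vartheta_{s_j,12}}\Big).$$
Given $\mathcal F_l$, the mean of $(e_1-e_2)^*\bar K_l(e_1-e_2)$ is at most $\|D_l\|_F^2+4$. As $j+1\le C\log s_j$, Markov's inequality completes the proof. ∎

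**Theorem 13 (Limiting conditioning of the NTK).** *Let $b\ne0$, $n\ge2$, $m_k/k\to c\in(0,\infty]$ and $\mathbb P(E)>0$. Conditionally on $E$, the following hold as $l\to\infty$.*

1. *If $c>c_\phi$, then $\operatorname{cond}(K_l)=O_{\mathbb P}(1)$.*
2. *If $m_k=c_\phi k+O(1)$, then $\log\operatorname{cond}(K_l)=\Theta_{\mathbb P}(\sqrt{\log l})$. For $n=2$, the ratio $\log\operatorname{cond}(K_l)/\sqrt{2\log l}$ converges in law to $|\mathcal N(0,1)|$.*
3. *If $c_\phi/2\le c\le c_\phi$, then $\operatorname{cond}(K_l)=l^{c_\phi/c-1+o_{\mathbb P}(1)}$.*
4. *If $c<c_\phi/2$, then $\operatorname{cond}(K_l)=\Theta_{\mathbb P}(l)$.*
5. *The matrix $\bar K_l/l$ converges in probability to $\frac14\mathbf 1\mathbf 1^*+\frac34I_n$ if and only if $c=\infty$.*

*Proof.* The ratios $\tau_{l,i}/\tau_{l,j}$ converge by Proposition 5(a). Together with Proposition 11, this gives
$$\operatorname{cond}(K_l)=\Theta_{\mathbb P}\big(l/\lambda_{\min}(\bar K_l)\big).$$
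In Claims 1–3 we apply Proposition 10 to the last $h\le l/2$ layers, for which $t\le Ch/l$.

*Claim 1.* Fix $\delta>0$. By Proposition 5(b), there is $B$, independent of $h$, such that $1/(Bl)\le\underline\vartheta\le\bar\vartheta\le B/l$ outside an event of probability $\delta$. Take $h=\lceil\eta l\rceil$. For large $l$, Proposition 10 gives $\lambda_{\min}(\bar K_l)\ge\eta^2l/(CB)$ outside a further event of probability $CB^{5/2}\sqrt\eta$. This probability is at most $\delta$ for small $\eta$.

*Claim 2.* Propositions 5(c) and 12 give
$$\log\operatorname{cond}(K_l)\ge Y_l-O_{\mathbb P}(\log^{1/4}l),$$
where $Y_l$ belongs to the pair $(1,2)$.

Conversely, given $\delta>0$, choose $N=B\sqrt{\log l}$ with $B$ so large that $e^{-N}\le l\underline\vartheta\le l\bar\vartheta\le e^N$ outside an event of probability $\delta$. Take $h=\lceil le^{-6N}\rceil$. Proposition 10 gives $\lambda_{\min}(\bar K_l)\ge le^{-13N}/C$ outside a further event of probability $Ce^{-N/2}$. This proves the order of growth.

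If $n=2$, then $\underline\vartheta=\bar\vartheta=l^{-1}\exp(-\Theta_{\mathbb P}(\sqrt{\log l}))$, and we may take $h=\lceil l/\log l\rceil$. Since $w_s=O_{\mathbb P}(w_l)$ by (6), we obtain
$$\lambda_{\min}(\bar K_l)=\Omega_{\mathbb P}\big(l^2/(w_l\log^2l)\big).$$
Thus $\log\operatorname{cond}(K_l)=Y_l+O_{\mathbb P}(\log^{1/4}l)$, and Proposition 5(c) gives the limit law.

*Claims 3 and 4.* For $\beta\ge1$, all angles are $\vartheta_k=k^{-\beta+o(1)}$ by Proposition 5(a). If $\beta>2$, Proposition 12 gives $\lambda_{\min}(\bar K_l)=\Theta_{\mathbb P}(1)$. If $1\le\beta\le2$, it gives $\lambda_{\min}(\bar K_l)\le l^{2-\beta+o_{\mathbb P}(1)}$, with a matching lower bound at $\beta=2$.

For $1\le\beta<2$, take $h=\lceil l^{1-\eta}\rceil$ with $0<2\eta<2-\beta$. Then $h^2\bar\vartheta\to\infty$, and the probability bound in Proposition 10 is at most $l^{-\eta/2+o(1)}$. Hence $\lambda_{\min}(\bar K_l)\ge l^{2-\beta-2\eta-o_{\mathbb P}(1)}$, with $\eta$ arbitrarily small.

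*Claim 5.* Suppose $c=\infty$. Take $s=\lceil\eta l\rceil$ and $u=0$, so that $t\to0$. By (13), $\tau_{l,i}\to1$ and $\Gamma_{l,ii}/l\to1-\eta$ in probability.

For $i\ne j$, Proposition 5(b) gives $\frac{2\Delta}\pi\vartheta_{k,ij}=(3+o_{\mathbb P}(1))/k$ uniformly in the block. Sum (9), using (11), (13) and Doob's inequality. Uniformly in $s\le k\le l$, we get
$$\Gamma_{k,ij}=h_k-\sum_{k'=s}^{k-1}\frac3{k'}\Gamma_{k',ij}+o_{\mathbb P}(l).$$
This is a perturbed Euler scheme for $y'(x)=1-3y(x)/x$ with $y(\eta)=0$. Grönwall's inequality gives $\Gamma_{l,ij}/l\to y(1)=(1-\eta^4)/4$. By (8) and polarization, $K_{s,l}/l$ has the same limit as $\Gamma_l/l$.

The normalized contribution of the layers before $s$ is positive semidefinite. Given $\mathcal F_l$, its $i$th diagonal entry has mean $\|\hat J_{s,l,i}\hat U_{s,i}\|_F^2$. By Propositions 6 and 11, this contribution is $O_{\mathbb P}(\eta l)$, uniformly in $\eta$. Letting $\eta\to0$ proves convergence.

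Now suppose $c<\infty$, and take $s=\lceil l/2\rceil$ and $u=0$. Let $y_k$ be the length of the component of $u_{k,1}/\tau_{k,1}$ orthogonal to $x_{k,1}$, and put $g=W_kx_{k,1}/\tau_{k,1}$. The vector $(W_ku_{k,1}+\dot W_kx_{k,1})/\tau_{k,1}$ is a multiple of $g$ plus $\sqrt{1+y_k^2}\,g'$, where $g'$ is an independent standard Gaussian vector. Consequently,
$$y_{k+1}^2=\chi_k(1+y_k^2),\qquad\chi_k=\frac{1+Q-T^2/(1+P)}{1+P},$$
where $P,Q,T$ are averages of the variables (5).

The $\chi_k$ are independent and have the form (4) with $z=0$. By the proof of Proposition 4, after a negligible truncation $\log\chi_k$ has mean $(-2\beta+o(1))/k$, variance $(8\beta+o(1))/k$ and fourth moment $O(k^{-2})$. The invariance principle gives
$$\frac{y_l^2}l=\frac1l\sum_{k=s}^{l-1}\prod_{j=k}^{l-1}\chi_j\ \longrightarrow\ \int_0^{\log2}e^{\sqrt{8\beta}B_r-(1+2\beta)r}\,dr\quad\text{in law},$$
where $B$ is a Brownian motion. The limit exceeds $2$ with a positive probability that does not depend on $k_0$. Choose $k_0$ so that $\mathbb P(G^c)$ is smaller than this probability. By (8), $\bar K_{l,11}$ stochastically dominates $y_l^2$, so $\bar K_{l,11}/l$ cannot converge to $1$. ∎

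**Remark 14 (The second transition).** Given $\mathcal F_k$, two inputs have different signs at $m_k\vartheta_k/\pi$ neurons of layer $k$ on average. For $\beta\ge1$ this is $k^{1-\beta+o(1)}$, which is summable when $c<c_\phi/2$. By the conditional Borel–Cantelli lemma, all inputs then share their activation patterns from some layer on. This explains why the exponent stops increasing at $c_\phi/2$.

**Remark 15 (Several outputs).** The critical slope is the same for any fixed number $d$ of outputs. Stacking the matrices $V$ in the proof of (8) gives (8) with $\Gamma_l$ replaced by the Kronecker product $\Gamma_l\otimes I_d$. Proposition 10 and Claim 1 follow with $\Sigma\otimes I_d$ in place of $\Sigma$. The lower bounds on the condition number persist because the scalar NTK matrix is a principal submatrix.

## 4 Limitations and Future Directions

Our results are asymptotic in the depth for a fixed dataset, and we have not tracked the dependence of the constants on $n$. They therefore do not replace the nonasymptotic bound of Terjék and González-Sánchez (2025a). The critical limit law is proved only for two inputs. For $c_\phi<c<\infty$ we prove tightness of the condition number without identifying a limit law, and we do not treat sublinear or irregular width patterns.

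All statements concern initialization. A natural next question is whether the same slope determines when the number of gradient steps needed to fit a fixed dataset stays bounded as layers are appended.
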